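# Gaussian process regression under arbitrary designs: near-minimaxity of Matérn priors and a polynomial loss for rescaled squared exponential priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Gaussian process regression for a bounded Hölder function, observed with standard normal errors at covariates drawn from an arbitrary distribution $\rho$ on $\mathbb R^d$. We determine the minimax $L_2(\rho)$ risk for every $\rho$, up to constants that depend on neither $\rho$ nor the sample size. The Matérn prior of matching smoothness attains this risk for all designs at once, with an extra logarithm in the bound if the smoothness is an integer. With a suitable prior on its smoothness, it adapts to all Hölder exponents and all designs up to logarithmic factors. The rescaled squared exponential prior behaves instead like an estimator with a single bandwidth. For Student $t$ covariates its worst-case contraction rate is slower than the minimax rate by a power of $n$, however the length scale and the signal variance are chosen. We find the exact exponent.

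*Keywords:* adaptation; Gaussian process; heavy tails; minimax risk; posterior contraction; random design.

## 1. Introduction

Our setting is the regression model
$$Y_i=f_0(X_i)+\epsilon_i,\qquad X_i\sim\rho,\quad \epsilon_i\sim N(0,1),\qquad i=1,\dots,n,\tag{1}$$
where all variables $X_i,\epsilon_i$ are independent, $f_0$ is a bounded $\beta$-Hölder function on $\mathbb R^d$, and error is measured in $L_2(\rho)$. If $\rho$ is comparable to the uniform distribution on a cube, the minimax quadratic risk is of order $n^{-2\beta/(2\beta+d)}$ [2]. Kohler, Krzyżak & Walk [3] showed that this rate persists for unbounded covariates under a moment condition. For uneven designs, the best pointwise accuracy is governed by a bandwidth that varies with the local mass of $\rho$ [4, 5].

Two Bayesian routes to adaptation in $\beta$ have been studied in the Gaussian sequence model. Belitser & Ghosal [7] and Knapik et al. [8] put a prior on the exponent of the power-variance prior of Zhao [6]. The counterpart in regression is a Matérn process with random smoothness. Pati & Bhattacharya [1] used exponentially decaying variances with a random scale, and related them to the rescaled squared exponential process of van der Vaart & van Zanten [9]. In the sequence model, the rates of the two constructions agree up to logarithmic factors, although these factors matter for coverage [10]. Pati & Bhattacharya proposed using their connection to obtain $L_2(\rho)$ rates, and asked about coverage in function estimation.

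Existing posterior rates in integrated norms treat particular kinds of design. On a cube they were obtained for $\beta>d/2$ in [11, 12], and Rosa [13] removed that restriction for priors of Sobolev type. Gaussian covariates are studied in [14, 15], and compact manifolds or sets of low covering dimension in [16, 17, 18]. In all these cases one bandwidth is optimal up to logarithms. These results therefore do not say whether a Gaussian process posterior makes the best use of a general design.

In this paper we answer that question for both routes.

- We find the minimax risk for every probability measure $\rho$.
- The Matérn prior of smoothness $\beta$, which depends on neither $\rho$ nor $n$, attains this risk up to a constant when $\beta$ is not an integer. Its credible balls, inflated by a constant, then cover uniformly over all designs.
- A suitable prior on the Matérn smoothness gives adaptation to every $\beta>0$ and every $\rho$, up to logarithms.
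- The rescaled squared exponential prior is adaptive and nearly minimax for Gaussian covariates, as anticipated in [1]. For Student $t$ covariates it loses a power of $n$, whatever the number of degrees of freedom.

The two routes are thus polynomially different in regression.

## 2. Preliminaries

Write $\|\cdot\|_\rho$ for the $L_2(\rho)$ norm, $\mathcal D_n$ for the data and $\mathbb B(x,h)$ for a closed Euclidean ball. Let $p=\lceil\beta\rceil-1$. The ball $\mathcal C^\beta(B)$ consists of the functions whose derivatives of order at most $p$ are bounded by $B$, and whose derivatives of order $p$ are $(\beta-p)$-Hölder with constant $B$. The Sobolev norm is given by $\|u\|_{W^s}^2=\int(1+|\xi|^2)^s|\hat u(\xi)|^2d\xi$. For a finite set $S$, put $\delta_S(x)=\min\{1,\operatorname{dist}(x,S)\}$, with $\delta_\emptyset=1$.

Two rates will appear. The first uses a local bandwidth:
$$\ell_n(x)=\sup\{h\in(0,1]:\ nh^{2\beta}\rho(\mathbb B(x,h))\le1\},\qquad \psi_n=\int\ell_n^{2\beta}\,d\rho .\tag{2}$$
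The second uses a global bandwidth. For $h\in\{1,\frac12,\frac14,\dots\}$, sum over the dyadic cubes $Q$ of side $h$ to define
$$V_n(h)=\sum_Q\min\{\rho(Q),1/n\},\qquad h_n=\min\{h:V_n(h)\le h^{2\beta}\},\qquad \phi_n=h_n^{2\beta}.\tag{3}$$
The function $V_n$ takes values in $[1/n,1]$ and does not decrease as $h$ decreases. Both rates depend on $\rho$ and $\beta$.

Positive constants $c,C$ may change from line to line. In the results on the minimax risk and on Matérn priors they never depend on $\rho$, $f_0$ or $n$. We write $\asymp$ for two-sided bounds up to constants.

## 3. Prior specification and main results

All proofs are in the supplement that follows the references. We begin with the benchmark.

**Theorem 3.1.** *For $\beta,B>0$ there are constants $c,C$, depending only on $(d,\beta,B)$, such that for every probability measure $\rho$ on $\mathbb R^d$ and every $n\ge1$,*
$$c\,\psi_n\le\inf_{\tilde f}\sup_{f_0\in\mathcal C^\beta(B)}\mathbb E\|\tilde f-f_0\|_\rho^2\le C\psi_n .$$
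*The infimum is over all estimators, which may use $\rho$.*

For example, if $\rho(\mathbb B(x,h))\asymp h^{D}$ on the support of $\rho$ for $h\le1$, then $\psi_n\asymp n^{-2\beta/(2\beta+D)}$. If $\rho$ is carried by $k$ points, then $\psi_n\le k/n$.

Let $\Pi_\nu$ be the centered Gaussian process with the Matérn covariance
$$k_\nu(x,y)=c_\nu\int e^{i\xi\cdot(x-y)}(1+|\xi|^2)^{-\nu-d/2}d\xi,\qquad c_\nu=\frac{\Gamma(\nu+d/2)}{\pi^{d/2}\Gamma(\nu)} .\tag{4}$$
It has unit variance and is not rescaled.

**Theorem 3.2.** *Let $\beta>0$ not be an integer. There is $C=C(d,\beta,B)$ such that for every $\rho$, every $n\ge1$ and every $f_0\in\mathcal C^\beta(B)$,*
$$\mathbb E\int\|f-f_0\|_\rho^2\,d\Pi_\beta(f\mid\mathcal D_n)\le C\psi_n .$$
*For integer $\beta$ the bound holds with $\psi_n\log(n+1)$ in place of $\psi_n$.*

There is no condition on the support, density or moments of $\rho$, no requirement that $\beta>d/2$, and no truncation of the posterior. The posterior spread also has the right order.

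**Corollary 3.1.** *Let $\beta>0$ not be an integer and let $0<\alpha<1$. Let $\bar f$ be the mean of $\Pi_\beta(\cdot\mid\mathcal D_n)$, and let $r_n$ be the smallest radius for which the $L_2(\rho)$ ball about $\bar f$ has posterior mass at least $1-\alpha$. For every $\rho$, $n$, $M>0$ and $f_0\in\mathcal C^\beta(B)$,*
$$\mathbb Er_n^2\le C\psi_n,\qquad P(\|\bar f-f_0\|_\rho>Mr_n)\le C/M,$$
*where $C=C(d,\beta,B,\alpha)$.*

The following approximation result explains how a stationary prior can follow a local bandwidth. Resolving a Hölder function near one more point has a bounded cost in the squared norm of the reproducing kernel Hilbert space (RKHS), however the points are arranged.

**Lemma 3.1.** *For every finite $S\subset\mathbb R^d$ and $f\in\mathcal C^\beta(B)$ there is a smooth function $u$ with*
$$|u-f|\le C\delta_S^\beta\ \text{ on }\mathbb R^d,\qquad \|u\|_{W^{\beta+d/2}}^2\le C|S|,$$
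*where $C=C(d,\beta,B)$.*

The construction patches Taylor polynomials, as in Whitney's extension theorem [22]. Approximation with constants that are independent of the underlying measure goes back to Birman & Solomjak [23]. We choose $S$ by a greedy rule from facility location [20, 21]. We pass from the design points to $L_2(\rho)$ by exchangeability, as Mourtada & Rosasco [19] do for ridge regression.

To dispense with knowledge of $\beta$, give $\nu$ a density $\pi$ such that, for some constants $c_1,C_1>0$ and all $x\ge1$,
$$\pi(\nu>x)\le C_1x^{-c_1},\qquad \pi(\nu<1/x)\le C_1\exp(-e^{c_1x}).\tag{5}$$
Every density supported on a compact subinterval of $(0,\infty)$ qualifies. So does the law of $1/\log(1+E)$, with $E$ standard exponential, whose density is positive and continuous on all of $(0,\infty)$.

**Theorem 3.3.** *Let $\Pi=\int\Pi_\nu\,\pi(\nu)d\nu$, where $\pi$ satisfies (5). For every $B>0$ and every $\beta>0$ at which $\pi$ is positive and continuous,*
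$$\sup_\rho\ \sup_{f_0\in\mathcal C^\beta(B)}\mathbb E\,\Pi\big(\|f-f_0\|_\rho^2>\psi_n(\log n)^8\mid\mathcal D_n\big)\to0 .$$
*The first supremum is over all probability measures on $\mathbb R^d$.*

### 3.1. Comparison with rescaled Gaussian process priors

Let $\Pi_{a,\tau}$ be the centered Gaussian process with covariance $\tau^2\exp(-a^2|x-y|^2)$. For an integer $1\le d_0\le d$, we say that $\rho$ satisfies $(U_{d_0})$ if it dominates a positive multiple of the uniform distribution on some $d_0$-dimensional cube. Condition $(U_0)$ is empty.

**Theorem 3.4.** *Let $\rho$ satisfy $(U_{d_0})$ for some $0\le d_0\le d$. Suppose that $a$ has a density $\pi$ such that, for some $c_1,C_1>0$ and all $x\ge1$,*
$$\pi(a>x)+\pi(a<1/x)\le C_1x^{-c_1},\qquad \pi(x)\ge\exp\{-C_1x^{d_0}(1+\log x)^{C_1}\}.$$
*Put $\Pi=\int\Pi_{a,1}\pi(a)da$. There is $t>0$ such that for all $\beta,B>0$,*
$$\sup_{f_0\in\mathcal C^\beta(B)}\mathbb E\,\Pi\big(\|f-f_0\|_\rho^2>\phi_n(\log n)^t\mid\mathcal D_n\big)\to0 .$$

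A log-normal prior on $a$ is allowed for every design, and a gamma prior whenever $d_0\ge1$. For Gaussian $\rho$ we have $V_n(h)\le Ch^{-d}(\log n)^d/n$. Hence $\phi_n$ is at most $n^{-2\beta/(2\beta+d)}$ times a power of $\log n$, and the prior is adaptive in $L_2(\rho)$ for every $\beta>0$.

The next result shows that $\phi_n$ is the true rate up to logarithms.

**Theorem 3.5.** *Let $\rho$ satisfy $(U_{d_0})$ for some $d_0\ge1$, and let $\beta,B>0$. There are $f_0\in\mathcal C^\beta(B)$ and $t>0$ such that for every $A>0$,*
$$\sup_{a>0,\ 0<\tau\le n^A}\Pi_{a,\tau}\big(\|f-f_0\|_\rho^2\le\phi_n(\log n)^{-t}\mid\mathcal D_n\big)\to0\quad\text{in probability}.\tag{6}$$

The supremum in (6) is taken after the data are seen. The bound therefore applies to every hyperprior, to empirical Bayes and to cross-validation, provided that $\tau\le n^A$.

**Corollary 3.2.** *Let $\rho$ have a density of order $(1+|x|)^{-d-q}$ on $\mathbb R^d$, with $q>0$, as does a Student $t$ distribution with $q$ degrees of freedom. Then*
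$$\psi_n\asymp n^{-1/\left(1+\max\{\frac d{2\beta},\frac dq\}\right)},\qquad \phi_n\asymp n^{-1/\left(1+\frac d{2\beta}+\frac dq\right)},\tag{7}$$
*except that $\psi_n$ has an extra factor $\log n$ when $q=2\beta$. For the function $f_0$ of Theorem 3.5 and a suitable $t$:*

*(i) statement (6) holds with the supremum over all $a,\tau>0$;*

*(ii) for every $A>0$, with probability tending to one, the posterior means satisfy*
$$\inf_{a>0,\,0<\tau\le n^A}\|\bar f_{a,\tau}-f_0\|_\rho^2\ge\phi_n(\log n)^{-t}.$$

In (7), the minimax rate pays for the larger of two difficulties, the roughness of $f_0$ and the tails of $\rho$. The squared exponential prior pays for their sum. With $d=2$, $\beta=3/2$ and $q=4$, the Matérn posterior has risk $O(n^{-3/5})$, while the best squared exponential rate is $n^{-6/13}$ up to logarithms. Part (ii) gives the same lower bound for Gaussian kernel ridge regression.

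The gap also occurs with bounded covariates. Let $y_1,y_2,\ldots=0,\frac12,\frac14,\frac34,\dots$ be the van der Corput sequence. Mix the uniform distributions on the segments $[0,1]\times\{y_i\}$ with weights proportional to $i^{-1-q}$, where $q>2\beta$. This design on the unit square satisfies $(U_1)$, and
$$\psi_n\le Cn^{-2\beta/(2\beta+1)},\qquad \phi_n\ge c\,n^{-1/\left(1+\frac1{2\beta}+\frac1q\right)}.\tag{8}$$

## 4. Discussion

The Matérn covariance is a mixture of squared exponential covariances over $a$. Mixing the covariances keeps all scales in the prior, and the local amount of data decides which are used. Mixing the priors selects one scale for the whole space. The sequence model of [1] cannot show this difference, because it observes the function with the same precision everywhere.

Several questions remain. We have not optimized the logarithmic factors in Theorems 3.3–3.5. The credible balls of Corollary 3.1 use $\beta$, and their norm uses $\rho$. An adaptive version would require a self-similarity condition suited to a general design. We have also not treated a Matérn kernel of fixed smoothness $\nu\ne\beta$ with a learned length scale, which is a common choice in practice.

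## Supplement: proofs

### S.1. Posterior identities

For a kernel $k$ with RKHS norm $\|\cdot\|_k$ and Gram matrix $K=(k(X_i,X_j))$, put
$$G=(I+K)^{-1},\quad H=I-G,\quad \mathbf f=(f_0(X_i))_i,\quad g=\mathbf f^TG\mathbf f,\quad L=\log\det(I+K).$$
The posterior is Gaussian [24]. Its mean is $\bar f(x)=\sum_ik(x,X_i)(GY)_i$, where $(GY)_i=Y_i-\bar f(X_i)$, and $\|\bar f\|_k^2=Y^THGY\le|Y|^2$. With $v(x)$ the posterior variance, we have the standard variational formulas
$$g=\min_u\Big\{\|u\|_k^2+\sum_i(u-f_0)^2(X_i)\Big\},\qquad v(x)=\sup_{u\ne0}\frac{u(x)^2}{\|u\|_k^2+\sum_iu(X_i)^2}.\tag{S1}$$

Write $\mathcal R=\|\bar f-f_0\|_\rho^2+\int v\,d\rho$ for the posterior mean of $\|f-f_0\|_\rho^2$. If $Z\sim N(m,\sigma^2)$ and $s>0$, then $\mathbb Ee^{-sZ^2}\le\{1+2s(m^2+\sigma^2)\}^{-1/2}$. Diagonalizing the covariance shows that $e^{-s\|f-f_0\|_\rho^2}$ has posterior mean at most $(1+2s\mathcal R)^{-1/2}$. Markov's inequality with $s=1/(\varepsilon\mathcal R)$ gives
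$$\Pi(\|f-f_0\|_\rho^2\le\varepsilon\mathcal R\mid\mathcal D_n)\le2\sqrt\varepsilon.\tag{S2}$$
The same holds with $\bar f$ and $\int v\,d\rho$ in place of $f_0$ and $\mathcal R$.

If $k$ is stationary with spectral probability measure $\mu$, then $K$ is the Gram matrix of the functions $\xi\mapsto e^{i\xi\cdot X_i}$ in $L_2(\mu)$. Suppose that their squared distances from a subspace of dimension $r$ sum to $E$. Then the eigenvalues of $K$ after the $r$ largest sum to at most $E$. Since all eigenvalues are at most $n$,
$$\operatorname{tr}H\le r+E,\qquad L\le r\log(1+n)+E.\tag{S3}$$
If $\mu$ has a positive density $s$, then $\|u\|_k^2=(2\pi)^{-2d}\int|\hat u|^2/s$.

We write $T_sf$ for the Taylor polynomial of degree $p$ at $s$. For $f\in\mathcal C^\beta(B)$ it satisfies $|f(x)-T_sf(x)|\le C|x-s|^\beta$. The cube concentric with $Q$ and three times as wide is denoted by $3Q$.

### S.2. Proof of Theorem 3.1

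Abbreviate $\ell=\ell_n$. The inequality in (2) holds for $h<\ell(x)$ and fails for $\ell(x)<h\le1$. Also $\ell\ge n^{-1/(2\beta)}$. Since $\mathbb B(y,h-|x-y|)\subset\mathbb B(x,h)$, the function $\ell$ is 1-Lipschitz.

**Lemma S.1.** *There is a set $S$ with $|S|\le4^\beta n\psi_n$ and $\delta_S\le8\ell$. Moreover, $n\psi_n\ge4^{-\beta}$.*

*Proof.* Only finitely many of the sets $E_m=\{2^{-m-1}\le\ell<2^{-m}\}$, $m\ge0$, are nonempty. Treat them in decreasing order of $m$. At stage $m$, add points of $E_m$ one at a time, each at distance greater than $4\cdot2^{-m}$ from all points already chosen, for as long as possible.

To a point $s$ chosen at stage $m$, attach the ball $\mathbb B_s=\mathbb B(s,2^{-m})$. These balls are disjoint and satisfy $n2^{-2m\beta}\rho(\mathbb B_s)>1$, so the procedure stops. After stage $m$, every point of $E_m$ is within $4\cdot2^{-m}$ of a chosen point. Thus $\delta_S\le8\ell$, the bound being trivial where $\ell=1$.

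The ball $\mathbb B_s$ contains no point of $E_{m'}$ with $m'>m$. Otherwise a point chosen before $s$ would lie within $3\cdot2^{-m}$ of $s$. Hence $\ell\ge2^{-m-1}$ on $\mathbb B_s$, and $n\int_{\mathbb B_s}\ell^{2\beta}d\rho\ge4^{-\beta}$. Summing over $s$ bounds $|S|$, and gives the last assertion if $S\ne\emptyset$. If $S=\emptyset$, then $\ell\equiv1$ and $\psi_n=1$. ∎

*Upper bound.* Consider the functions that vanish where $\delta_S=1$ and are polynomials of degree at most $p$ on the rest of each Voronoi cell of $S$. They form a space of dimension at most $C|S|$, whose squared distance from $f_0$ is at most $C\int\delta_S^{2\beta}d\rho\le C\psi_n$. Take an $L_2(\rho)$-orthonormal basis $(e_j)$ of this space. The unbiased coefficient estimates $n^{-1}\sum_iY_ie_j(X_i)$ each have variance at most $(B^2+1)/n$. The resulting estimator has risk at most $C\psi_n$.

*Lower bound.* For each $m\ge0$, take the cubes of a grid of side $2^{-m}/(12\sqrt d)$ that meet $\{2^{-m-1}<\ell\le2^{-m}\}$. For such a cube $Q$, the diameter of $3Q$ is $2^{-m-2}$. Therefore
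$$2^{-m-2}<\ell<2^{-m+1}\ \text{ on }3Q,\qquad n2^{-2\beta(m+2)}\rho(3Q)\le1 .$$
Summing over all levels gives $\sum_Q2^{-2m\beta}\rho(Q)\ge\psi_n$.

Classify the cubes by the residues modulo 3 of $m$ and of their grid coordinates. Within a class, the cubes $3Q$ have disjoint interiors. Some class therefore contains a finite family $\mathcal Q$ with $\sum_{Q\in\mathcal Q}2^{-2m\beta}\rho(Q)\ge c\psi_n$.

Let $b_Q$ be a rescaled copy of a fixed smooth bump, supported inside $3Q$ and equal to its maximum $c2^{-m\beta}$ on $Q$. If $c$ is small, all functions $\sum_{Q\in\mathcal Q}\omega_Qb_Q$ with $\omega_Q\in\{0,1\}$ belong to $\mathcal C^\beta(B)$. Changing one $\omega_Q$ gives Kullback–Leibler divergence $n\|b_Q\|_\rho^2/2\le1/2$. Assouad's argument [25, Section 2.7], applied separately to the loss on each support, bounds the minimax risk below by $c\sum_Q\|b_Q\|_\rho^2\ge c\psi_n$. ∎

### S.3. Proof of Lemma 3.1

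If $S$ is empty, take $u=0$. Otherwise put $r_m=2^{-m}$ and choose nested sets $\emptyset=S_{-1}\subset S_0\subset S_1\subset\cdots$, where $S_m$ is a maximal subset of $S$ with mutual distances at least $r_m$. Every point of $S$ is within $r_m$ of $S_m$, and $S_m=S$ for large $m$. Put $N_m=S_m\setminus S_{m-1}$.

Let $\eta_m$ be a fixed smooth probability density, rescaled to have support in $\mathbb B(0,r_m/4)$. With $\mathcal V_s$ the Voronoi cells of $S_m$, define
$$F_m=\sum_{s\in S_m}(1_{\mathcal V_s}*\eta_m)\,T_sf,\qquad \chi_m=1_{\{\operatorname{dist}(\cdot,N_m)\le3r_m\}}*\eta_m .$$
Set
$$u_{-1}=0,\qquad u_m=u_{m-1}+\chi_m(F_m-u_{m-1}).$$
The sequence $u_m$ is eventually constant. Call its limit $u$.

*Approximation.* If $s$ has positive weight in $F_m(x)$, then $|x-s|\le\operatorname{dist}(x,S_m)+r_m/2$. When $\operatorname{dist}(x,S_m)<r_m/4$, separation forces $s$ to be the nearest point. In all cases $|x-s|\le3\operatorname{dist}(x,S_m)$, so
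$$|F_m-f|\le C\operatorname{dist}(\cdot,S_m)^\beta.\tag{S4}$$
We claim that
$$|u_m-f|\le C\delta_{S_m}^\beta\quad\text{for all }m\ge-1.\tag{S5}$$
Fix $x$. Let $j\le m$ be the last index with $\chi_j(x)=1$. If there is none, put $j=-1$ and $F_{-1}=0$. Then $u_m(x)$ is a convex combination of $F_j(x)$ and those $F_i(x)$, $j<i\le m$, for which $\chi_i(x)>0$. Since $\chi_i(x)>0$ implies $\operatorname{dist}(x,S_i)\le4$, (S4) and $|f|\le B$ give $|u_m(x)-f(x)|\le C\delta_{S_j}(x)^\beta$.

It remains to show that $\delta_{S_j}(x)\le3\delta_{S_m}(x)$. We may assume that $z=\operatorname{dist}(x,S_m)<1$. Let $i\le m$ be the largest index with $r_i\ge z$. The nearest point $s\in S_i$ satisfies $|x-s|\le\min(2r_i,3z)$. Indeed, $|x-s|=z$ if $i=m$, and otherwise $|x-s|\le z+r_i$ with $r_i<2z$. Now $s\in N_{i'}$ for some $i'\le i$, so $\chi_{i'}(x)=1$. Hence $j\ge i'$ and $s\in S_j$. This proves (S5).

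*Derivatives.* Fix an integer $J>\beta+d/2+1$, and write $|D^lw|$ for the largest absolute partial derivative of order $l$. Put
$$w_m=F_m-u_{m-1},\qquad \Omega_m=\{\operatorname{dist}(\cdot,N_m)\le5r_m\}.$$
On $\Omega_m$ we have $\delta_{S_{m-1}}\le7r_m$, so (S4) and (S5) give $|w_m|\le Cr_m^\beta$.

We also have $|D^JF_m|\le Cr_m^{\beta-J}$ on $\Omega_m$. To see this, note that near any point of $\Omega_m$ only boundedly many polynomials contribute to $F_m$. They differ by $O(r_m^\beta)$ on a ball of radius $r_m$, so their derivatives of order $l$ differ by $O(r_m^{\beta-l})$. Subtract one of them and use that the weights sum to one.

Let $M_m=r_m^{J-\beta}\sup|D^Ju_m|$, and let $x\in\operatorname{supp}\chi_m$. For $l<J$, the interpolation inequality on $\mathbb B(x,r_m)\subset\Omega_m$ gives
$$r_m^l|D^lw_m(x)|\le\varepsilon r_m^J\sup_{\Omega_m}|D^Jw_m|+C_\varepsilon\sup_{\Omega_m}|w_m|\le r_m^\beta(\varepsilon M_{m-1}+C'_\varepsilon).$$
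By Leibniz's rule, $D^Ju_m$ equals $(1-\chi_m)D^Ju_{m-1}+\chi_mD^JF_m$ plus terms of the form $D^{J-l}\chi_m\,D^lw_m$ with $l<J$. Therefore
$$M_m\le(2^{\beta-J}+C\varepsilon)M_{m-1}+C''_\varepsilon .$$
Taking $\varepsilon$ small gives $M_m\le C$. Consequently $\Delta_m=u_m-u_{m-1}$ satisfies $|D^l\Delta_m|\le Cr_m^{\beta-l}$ for $l\le J$. Its support has volume at most $C|N_m|r_m^d$.

*Sobolev norm.* Put $\sigma=\beta+d/2$ and $b_m(\xi)=r_m^{-2\sigma}(1+r_m|\xi|)^{2J}$. Plancherel's identity gives $\int b_m|\hat\Delta_m|^2\le C|N_m|$. Since $0<\sigma<J$, we have $\sum_mb_m(\xi)^{-1}\le C(1+|\xi|)^{-2\sigma}$. By the Cauchy–Schwarz inequality,
$$\|u\|_{W^\sigma}^2\le C\sum_m\int b_m|\hat\Delta_m|^2\le C\sum_m|N_m|=C|S|.\qquad∎$$

### S.4. Proofs of Theorem 3.2 and Corollary 3.1

The spectral measure $\mu_\nu$ of (4) is the law of $Z/\sqrt{2U_\nu}$, where $Z\sim N(0,I_d)$ and $U_\nu\sim\mathrm{Gamma}(\nu,1)$ are independent. In particular, $|\xi|$ decreases stochastically with $\nu$. Also $c_\nu\asymp\nu$ for $0<\nu\le\beta$. It follows that, for all $\nu,z>0$,
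$$\mu_\nu(|\xi|>z)\le Cz^{-2b},\qquad b=\min(\nu,\beta).\tag{S6}$$
Put $Z_b(S)=|S|+\sum_i\delta_S(X_i)^{2b}$, which is at least one.

**Lemma S.2.** *For any $n\ge2$ design points, any finite $S$ and any $\nu>0$, we have $L_\nu\le CZ_b(S)\log n$. If $\nu=\beta$ is not an integer, then $\operatorname{tr}H_\beta\le CZ_\beta(S)$. The constants depend only on $(d,\beta)$.*

*Proof.* Let $j=\lceil b\rceil-1$. For real $z$, the Taylor polynomial of degree $j$ of $e^{iz}$ has error at most $2\min(|z|^j,|z|^{j+1})\le2|z|^b$.

If $\delta_S(X_i)=1$, approximate $e^{i\xi\cdot X_i}$ by zero. Otherwise expand it about the nearest $s\in S$ for $|\xi|\le\Omega=n^{1/(2b)}$, and use zero for $|\xi|>\Omega$. These approximants lie in a space of dimension at most $C|S|$. By (S6), the squared error for $X_i$ is at most
$$C\delta_S(X_i)^{2b}\Big(1+\int_{|\xi|\le\Omega}|\xi|^{2b}d\mu_\nu\Big)+\mu_\nu(|\xi|>\Omega)\le C\delta_S(X_i)^{2b}\log n+C/n .$$
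If $\nu=\beta$ and $j<\beta<j+1$, omit the truncation. Then (S6) gives
$$\int\min\{(\delta|\xi|)^{2j},(\delta|\xi|)^{2j+2}\}\,d\mu_\beta\le C\delta^{2\beta}.$$
Both assertions now follow from (S3). ∎

*Proof of Theorem 3.2.* Take $n+1$ observations, and form $G,H,g$ from all of them. Let $\bar f_i$ and $v_i$ be the posterior mean and variance at $X_i$ when observation $i$ is omitted. Gaussian conditioning [24, Section 5.4.2] gives
$$1/G_{ii}=1+v_i\le2,\qquad \bar f_i=Y_i-(GY)_i/G_{ii}.$$
Thus $v_i\le2H_{ii}$. Given the design, $\bar f_i$ has bias $-(G\mathbf f)_i/G_{ii}$. Its variance is $(G^2)_{ii}/G_{ii}^2-1$, which is at most $v_i$ because $G^2\preceq G$. By exchangeability, the posterior based on $n$ observations satisfies
$$\mathbb E\mathcal R\le\frac{4\,\mathbb E(|G\mathbf f|^2+\operatorname{tr}H)}{n+1}\le\frac{4\,\mathbb E(g+\operatorname{tr}H)}{n+1}.$$
Take $S$ from Lemma S.1, so that $\mathbb EZ_\beta(S)\le Cn\psi_n$. Lemma 3.1 and (S1) give $g\le CZ_\beta(S)$, and Lemma S.2 bounds $\operatorname{tr}H$. For integer $\beta$, use $\operatorname{tr}H\le L$. ∎

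*Proof of Corollary 3.1.* Put $\bar v=\int v\,d\rho$. Markov's inequality and (S2) give $(1-\alpha)^2\bar v/4\le r_n^2\le\bar v/\alpha$. Hence $\mathbb Er_n^2\le C\psi_n$.

In the second formula of (S1), take a bump of height $h^\beta$ at $x$ supported in $\mathbb B(x,h)$, with $h=\ell(x)/2$. Its RKHS norm is bounded, so
$$v(x)\ge\frac{c\,\ell(x)^{2\beta}}{W(x)},\qquad W(x)=1+h^{2\beta}\#\{i:X_i\in\mathbb B(x,h)\},\qquad \mathbb EW(x)\le2 .$$
The Cauchy–Schwarz inequality gives $\psi_n^2\le C\bar v\int\ell^{2\beta}W\,d\rho$. Therefore $\mathbb Er_n^{-2}\le C/\psi_n$. A second application of Cauchy–Schwarz, with Theorem 3.2, gives $\mathbb E(\|\bar f-f_0\|_\rho/r_n)\le C$. Markov's inequality completes the proof. ∎

### S.5. A bound for hierarchical priors

A hyperprior cannot anticipate the complexity of an unknown design. In the next lemma, the marginal likelihood excludes the kernels that are too rough.

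**Lemma S.3.** *Let $k_\lambda$, $\lambda>0$, be continuous kernels with $k_\lambda(x,x)=1$ and $\|k_\lambda-k_{\lambda'}\|_\infty\le2|\log(\lambda/\lambda')|$. Let $\lambda$ have prior $\pi$, and let $f_0$ be continuous and bounded by $B$. Suppose that for all large $n$ there are an interval $I_n\subset[e^{-n^3},e^{n^3}]$, a point $\lambda_n\in I_n$, a number $T_n\in[\log n,n^{3/2}]$ and a function $Z_n\ge0$ of the design such that:*

*(a) $\pi(I_n^c)\le e^{-n^2}$ and $\pi(|\log(\lambda/\lambda_n)|\le n^{-6})\ge e^{-T_n}$;*

*(b) $\mathbb E(g_{\lambda_n}+L_{\lambda_n}+Z_n)\le T_n$;*

*(c) $L_\lambda\le C_0(\log n)^t(\operatorname{tr}H_\lambda^2+Z_n)$ for all $\lambda\in I_n$, with fixed $C_0,t\ge0$.*

*Then, for every $c>0$,*
$$\mathbb E\,\Pi\big(n\|f-f_0\|_\rho^2>cT_n(\log n)^{t+2}\mid\mathcal D_n\big)\to0 .$$
*The convergence is uniform over any family of pairs $(\rho,f_0)$ for which the hypotheses hold uniformly.*

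*Proof.* Put $x=12\log n$. We first show that, for fixed $\lambda$, the following inequalities hold outside an event of probability $O(n^{-11})$:
$$|\epsilon^TG\mathbf f|\le\sqrt{2xg},\qquad \epsilon^TH\epsilon\le\operatorname{tr}H+2\sqrt{x\operatorname{tr}H^2}+2x,\tag{S7}$$
$$n\int v\,d\rho\le2(L+x),\tag{S8}$$
$$n\|w\|_\rho^2\le2\sum_iw(X_i)^2+Cx\|w\|_+^2 .\tag{S9}$$
In (S9), $w$ ranges over the RKHS of $k_\lambda+f_0\otimes f_0$, whose norm is $\|\cdot\|_+$.

The inequalities (S7) are the Gaussian tail bound and [26, Lemma 1], each applied given the design. Together they fail with probability at most $3e^{-x}$.

For (S8), let $v_m\le1$ be the posterior variance after $m$ observations. It decreases with $m$, and $L=\sum_{m=1}^n\log\{1+v_{m-1}(X_m)\}$. Moreover,
$$\int(1+v_{m-1})^{-1}d\rho\le\exp\Big(-\tfrac12\int v_{m-1}d\rho\Big).$$
Successive conditioning gives $\mathbb E\exp(\frac12\sum_m\int v_{m-1}d\rho-L)\le1$, and Markov's inequality gives (S8).

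For (S9) we use Minsker's inequality [27, Section 3]. Let $A_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|A_i\|\le U$ and $\|\sum\mathbb EA_i^2\|\le\sigma^2$. For $z\ge\sigma+U/3$,
$$P\Big(\Big\|\sum A_i\Big\|>z\Big)\le14\,\frac{\operatorname{tr}\sum\mathbb EA_i^2}{\sigma^2}\exp\Big(-\frac{z^2/2}{\sigma^2+zU/3}\Big).$$
Let $e_i$ represent evaluation at $X_i$ in the enlarged RKHS, so that $\|e_i\|_+^2\le\kappa=1+B^2$. Put
$$\Sigma=\mathbb E\,e_i\otimes e_i,\qquad \gamma=C\kappa x,\qquad R=(n\Sigma+\gamma I)^{-1/2},\qquad A_i=R(\Sigma-e_i\otimes e_i)R .$$
Then $\|A_i\|\le\kappa/\gamma$ and $\sum\mathbb EA_i^2\preceq(\kappa/\gamma)nR\Sigma R$. We may take $U=\sigma^2=\kappa/\gamma$, and the trace ratio is at most $n$. With $z=1/2$ and $C$ large, we obtain $n\Sigma\preceq2\sum e_i\otimes e_i+\gamma I$ with the required probability. This is (S9).

Now take a grid in $I_n$ that contains $\lambda_n$, has logarithmic mesh at most $n^{-6}$ and has at most $n^{10}$ points. With probability tending to one, (S7)–(S9) hold at all grid points, $|\epsilon|^2\le2n$, and
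$$g_{\lambda_n}+L_{\lambda_n}+Z_n\le T':=T_n\sqrt{\log n}.$$
We work on this event. The posterior of $\lambda$ is proportional to $e^{-J_\lambda/2}\pi(d\lambda)$, where
$$J_\lambda=Y^TGY-|\epsilon|^2+L=g+2\epsilon^TG\mathbf f-\epsilon^TH\epsilon+L .$$
Changing $\log\lambda$ by at most $n^{-6}$ changes $K$ and $G$ by $O(n^{-5})$ in operator norm. It therefore changes $J_\lambda$, and the functions $\bar f$ and $v$ uniformly, by $O(n^{-4})$.

Since $L=-\log\det(I-H)\ge\operatorname{tr}H+\frac12\operatorname{tr}H^2$, (S7) gives, on the grid,
$$\tfrac12g+\tfrac14\operatorname{tr}H^2-Cx\le J_\lambda\le2g+L+Cx .$$
By (a), the normalizing constant $\int e^{-J_\lambda/2}d\pi$ is at least $e^{-CT'}$. Because $\mathbb Ee^{-J_\lambda/2}=1$ and $T'=o(n^2)$, the posterior mass of $I_n^c$ tends to zero in probability. By the lower bound on $J_\lambda$, the posterior then concentrates on those $\lambda\in I_n$ whose nearest grid point satisfies $g+\operatorname{tr}H^2\le C'T'$.

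At such a grid point, (c) gives $L\le CT'(\log n)^t$. Using $G+H=I$ and (S7),
$$\|\bar f\|_k^2+\sum_i(\bar f-f_0)^2(X_i)=g+\epsilon^TH\epsilon\le g+2L+3x .$$
Also $\|\bar f-f_0\|_+^2\le\|\bar f\|_k^2+1$. Thus (S8) and (S9) give $n\mathcal R\le CT'(\log n)^{t+1}$. The same bound holds at the neighboring values of $\lambda$. Markov's inequality, applied conditionally on $\lambda$, bounds the remaining posterior mass by $C/\sqrt{\log n}$. ∎

### S.6. Proofs of Theorems 3.3 and 3.4

For $z,s\in[0,1]$ we have $0\le z^s-z\le1-s$. This gives the continuity hypothesis of Lemma S.3 for $\exp(-a^2|x-y|^2)$. For the Matérn family, write $k_\nu(x,y)=\mathbb E\exp\{-|x-y|^2/(4U_\nu)\}$. If $\nu<\nu'$, obtain $U_{\nu'}$ by adding an independent gamma variable to $U_\nu$. Then
$$0\le k_{\nu'}-k_\nu\le1-\mathbb E(U_\nu/U_{\nu'})=1-\nu/\nu'.$$

*Proof of Theorem 3.3.* Take $S$ from Lemma S.1, and put
$$I_n=[c_1/(3\log n),e^{n^3}],\qquad \lambda_n=\beta,\qquad Z_n=Z_\beta(S),\qquad T_n=Cn\psi_n\log n .$$
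Condition (a) follows from (5), the assumption on $\pi$ at $\beta$, and $n\psi_n\ge4^{-\beta}$. Condition (b) follows from Lemmas 3.1, S.1 and S.2. For $\nu\ge\beta$, Lemma S.2 also gives (c), with any $t\ge1$.

Let $\nu<\beta$. For a dyadic cube $Q$ of side $h_Q\le1$, let $N(Q)$ be the number of design points in it. Put
$$\mathcal T=\{Q:N(Q)h_Q^{2\nu}\ge1\}.$$
This family is finite and contains every occupied unit cube. Each design point therefore lies in a cube outside $\mathcal T$ whose parent is in $\mathcal T$. There are at most $2^d|\mathcal T|$ such cubes, and each has $N(Q)h_Q^{2\nu}<1$. The set $S'$ of centers of the cubes in $\mathcal T$ thus satisfies $Z_\nu(S')\le C|\mathcal T|$. By Lemma S.2,
$$L_\nu\le C|\mathcal T|\log n .$$

At most $C\nu^{-1}\log n$ side lengths occur in $\mathcal T$. We can therefore select $m\ge c\nu|\mathcal T|/\log n$ of its cubes, all of one side $h$, such that the cubes $3Q$ have disjoint interiors. Let $\varphi_Q$ be rescaled smooth bumps, equal to one on $Q$ and supported inside $3Q$. For $u=h^\nu\sum z_Q\varphi_Q$,
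$$\sum_iu(X_i)^2\ge\sum z_Q^2,\qquad \|u\|_{k_\nu}^2\le\frac C\nu h^{-2\nu-d}\int(1+h|\xi|)^{2J}|\hat u|^2\le\frac C\nu\sum z_Q^2,$$
where $J\ge\beta+d/2$ is a fixed integer.

The nonzero eigenvalues of the form $\sum_iu(X_i)^2$ on the RKHS are those of $K$. By the min-max principle, $K$ has at least $m$ eigenvalues exceeding $c\nu$. Hence $\operatorname{tr}H_\nu^2\ge c\nu^2m$, and
$$L_\nu\le C\nu^{-3}(\log n)^2\operatorname{tr}H_\nu^2 .$$
On $I_n$, this is (c) with $t=5$. No constant depends on $\rho$, so Lemma S.3 proves the theorem. ∎

*Proof of Theorem 3.4.* Let $N_a$ be the number of occupied cubes in the grid of side $1/a$. The spectral measure is $N(0,2a^2I_d)$. If $s$ is the center of the cube containing $X_i$, then $\xi\cdot(X_i-s)$ is centered normal with variance at most $d/2$. Expanding $e^{i\xi\cdot X_i}$ about $s$ to degree $j-1$ leaves squared error at most $d^j/j!$. This is at most $1/n$ for $j=\lceil C\log n\rceil$. By (S3),
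$$L_a\le CN_a(\log n)^{d+1}.$$

Choose one design point in each occupied cube. The corresponding submatrix of $K$ has trace $N_a$ and bounded row sums. It therefore has at least $cN_a$ eigenvalues of size at least $1/2$. Interlacing gives $\operatorname{tr}H_a^2\ge cN_a$. Thus (c) holds with $Z_n=0$ and $t=d+1$.

Take $\lambda_n=a=1/h$, where $h=h_n$. Then $\mathbb EN_a\le nV_n(h)\le n\phi_n$. Call a grid cube heavy if $\rho(Q)\ge1/n$. There are at most $n\phi_n$ heavy cubes, and the others have total mass at most $\phi_n$. Let $E$ be the set of points within $h\log n$ of a heavy cube.

Following [28], we approximate $f_0$ using a finite combination of Gaussian densities. For an integer $J\ge\beta$, define $\eta$ by $\hat\eta(\xi)=1-(1-e^{-|\xi|^2})^J$. It has integral one and vanishing moments of orders $1,\dots,2J-1$. Put $u=h^{-d}\eta(\cdot/h)*(f_01_E)$. Then $|u|\le C$ everywhere, and $|u-f_0|\le C(h^\beta+1/n)$ on the heavy cubes. Since $|\hat\eta(\xi)|\le Je^{-|\xi|^2}$,
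$$\|u\|_k^2\le Ch^{-d}\int_Ef_0^2\le Cn\phi_n(\log n)^d .$$
By (S1), $\mathbb Eg_a\le Cn\phi_n(\log n)^d$.

Finally, $(U_{d_0})$ gives $n\phi_n\ge nV_n(h)\ge c\min(n,h^{-d_0})$. If the minimum equals $n$, then $\phi_n$, and hence $h$, is bounded below. In either case $a^{d_0}\le Cn\phi_n$. Also $1\le a\le n^{1/(2\beta)}$. Conditions (a) and (b) therefore hold with
$$I_n=[e^{-n^3},e^{n^3}],\qquad T_n=Cn\phi_n(\log n)^{\max(d+1,C_1)}.$$
Lemma S.3 proves the theorem. ∎

### S.7. Proof of Theorem 3.5

Constants may now depend on $\rho$. Let $\sigma$ be the uniform distribution on the cube in $(U_{d_0})$, and let $e$ be a unit vector along one of its edges. Define
$$f_0(x)=c_0\Big\{3+\sum_{j\ge1}j^{-2}2^{-j\beta}\cos(2^je\cdot x)\Big\}.$$
For small $c_0>0$, this function belongs to $\mathcal C^\beta(B)$, and $f_0\ge c_0$. Put $h=h_n/2$. By (3), both $h^{2\beta}$ and $V_n(h)$ are at least $4^{-\beta}\phi_n$.

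We work on the event that $|Y|^2\le Cn$ and $\max_i|Y_i|\le C\sqrt{\log n}$, whose probability tends to one. By (S2), it suffices to bound $\mathcal R$ below by $\phi_n$ times a negative power of $\log n$, simultaneously for all $a>0$ and $\tau\le n^A$.

*Case 1: $a\le h^{-1}(\log n)^3$.* Choose $j$ with $h^{-1}(\log n)^4\le2^j<2h^{-1}(\log n)^4$. Then $j=O(\log n)$. Let $\varphi$ be the bump $\exp\{-1/(s(1-s))\}$, $0<s<1$, rescaled to the range of $e\cdot x$ on the cube. It satisfies $|\hat\varphi(z)|\le Ce^{-c\sqrt{|z|}}$. Define the signed measure
$$d\zeta=\cos(2^je\cdot x)\,\varphi(e\cdot x)\,d\sigma .$$
Every frequency of $f_0$ other than $2^j$ differs from $2^j$ by at least $2^{j-1}$. Hence, for large $n$,
$$\int f_0\,d\zeta\ge cj^{-2}2^{-j\beta}.$$
On the other hand, with $\mu_a=N(0,2a^2I_d)$,
$$\Big|\int\bar f\,d\zeta\Big|^2\le\|\bar f\|_k^2\,\tau^2\int|\hat\zeta|^2d\mu_a\le Cn^{1+2A}e^{-c(\log n)^2}.$$
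The last step splits the integral at $|\xi|=2^{j-1}$. It uses the decay of $\hat\varphi$ inside that ball and the Gaussian tail outside it. Since $|\int w\,d\zeta|\le C\|w\|_\rho$ by $(U_{d_0})$,
$$\|\bar f-f_0\|_\rho^2\ge c\,\phi_n(\log n)^{-4-8\beta}.\tag{S10}$$

*Case 2: $a>h^{-1}(\log n)^3$.* Let $N(x)$ be the number of design points in $\mathbb B(x,h)$. We first show that, for large $n$,
$$\tau^2N(x)\le1/\log n\quad\Longrightarrow\quad|\bar f(x)|\le c_0/2.\tag{S11}$$
Recall that
$$\bar f(y)=\tau^2\sum_ie^{-a^2|y-X_i|^2}\{Y_i-\bar f(X_i)\},$$
and that $\sum_i|Y_i-\bar f(X_i)|\le\sqrt n|Y|\le Cn$. Put $b=(\log n)/a<h/(\log n)^2$. The points farther than $b$ from $y$ contribute at most $1/n$ to $|\bar f(y)|$.

Let $M_l$ be the supremum of $|\bar f|$ on $\mathbb B(x,lb)$. Under the hypothesis of (S11), whenever $l+1\le(\log n)^2$,
$$M_l\le\frac{C\sqrt{\log n}+M_{l+1}}{\log n}+\frac1n .$$
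We always have $M_l\le Cn^{1+2A}$. Iteration gives $M_0\le C/\sqrt{\log n}$, which proves (S11).

If the hypothesis of (S11) fails, use $u(y)=e^{-a^2|x-y|^2}$ in (S1). This gives
$$v(x)\ge\Big(\tau^{-2}+\sum_ie^{-2a^2|x-X_i|^2}\Big)^{-1},\tag{S12}$$
and the right side is at least $\{N(x)\log n+N(x)+1\}^{-1}$. Combining the two possibilities and using $f_0\ge c_0$, we obtain
$$\mathcal R\ge\frac c{\log n}\sum_Q\frac{\rho(Q)}{1+N(3Q)}.\tag{S13}$$
Here $Q$ runs over the dyadic cubes of side $h$, and $N(3Q)$ counts the design points in $3Q$. The right side does not depend on $(a,\tau)$.

Put $m_Q=\min\{1,n\rho(Q)\}$. Call $Q$ regular if
$$1+n\rho(3Q)\le2\cdot3^d\{1+n\rho(Q)\}.$$
An irregular cube has a neighbor on which $1+n\rho(\cdot)$ is more than twice as large. Repeating this move leads, within $\log_2(n+1)$ steps, to a regular cube with $m_Q=1$. With $M=\sum_{Q\text{ regular}}m_Q$, there are therefore at most $CM(\log n)^d$ irregular cubes. Hence
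$$M\ge c\,nV_n(h)(\log n)^{-d}.$$

Sum over the regular cubes of positive mass. The Cauchy–Schwarz inequality gives
$$M^2\le W\sum_Q\frac{n\rho(Q)}{1+N(3Q)},\qquad W=\sum_Q\frac{m_Q^2\{1+N(3Q)\}}{n\rho(Q)} .$$
Regularity implies $\mathbb EW\le4\cdot3^dM$. Thus $W\le M\log n$ with probability tending to one. On that event, (S13) gives $\mathcal R\ge c\,\phi_n(\log n)^{-d-2}$.

Together with (S10) and (S2), this proves (6) for any $t>\max(4+8\beta,d+2)$. ∎

### S.8. Proofs of Corollary 3.2 and (8)

The density $\rho(x)$ varies by a bounded factor on each unit ball. Hence
$$\ell_n(x)\asymp\min\{1,(n\rho(x))^{-1/(2\beta+d)}\},\qquad V_n(h)\asymp\min\{1,(nh^d)^{-q/(q+d)}\}.$$
With $R=n^{1/(d+q)}$, the first relation gives
$$\psi_n\asymp n^{-2\beta/(2\beta+d)}\int_{|x|\le R}\rho(x)^{d/(2\beta+d)}dx+R^{-q}.$$
Evaluating the integral and solving $V_n(h)\asymp h^{2\beta}$ proves (7), including the case $q=2\beta$.

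*(i)* Put $A=q+1$ and $\Lambda=\max(n,1/a)$. With probability tending to one, $\max_i|X_i|\le n^{2/q}$ and $|Y|^2\le Cn$. There are three cases.

First let $\tau>\Lambda^A$. For large $n$, the set $\{|x|\ge\Lambda^{2+2/q}\}$ has mass at least $c\Lambda^{-2A}$. On this set $a|x-X_i|\ge\log\Lambda$ for every $i$. The bound (S12), which holds for all $a$ and $\tau$, gives $v\ge\Lambda^{2A}/2$ there. Hence $\mathcal R\ge c$.

Next let $\tau\le\Lambda^A$ and $a\ge1/n$. Then $\tau\le n^A$, and Theorem 3.5 applies.

Finally let $a<1/n$ and $\tau\le a^{-A}$. Fix an integer $J>A+1$. The function $f_0$ is periodic and nonconstant along $e$. There is therefore a compactly supported smooth function whose $J$th derivative $\zeta$ along $e$ satisfies $\int f_0\zeta\,dx\ne0$. Since $|\hat\zeta(\xi)|\le C|\xi|^J$,
$$\Big|\int\bar f\zeta\,dx\Big|^2\le Cn\tau^2a^{2J}\le C/n .$$
The density of $\rho$ is bounded below on the support of $\zeta$, so again $\mathcal R\ge c$. Now (S2) completes the proof of (i).

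*(ii)* In Case 1 of Section S.7, use (S10). In Case 2, (S11) shows that $|\bar f-f_0|\ge c_0/2$ wherever $N(x)=0$. The set
$$E=\{x:n\rho(\mathbb B(x,h))\le1/\log n\}$$
has mass at least $c(nh^d\log n)^{-q/(q+d)}\ge c\phi_n/\log n$. Each $x\in E$ has $P(N(x)>0)\le1/\log n$. By Markov's inequality, with probability tending to one, $N(x)=0$ on at least half the mass of $E$. This proves (ii). ∎

*Proof of (8).* Let $w_i\asymp i^{-1-q}$ be the weights. For $x$ on the $i$th segment and $h\le1$, we have $\rho(\mathbb B(x,h))\ge w_ih$. Thus $\ell_n(x)\le(nw_i)^{-1/(2\beta+1)}$. Since $q>2\beta$, the series $\sum_iw_i^{1/(2\beta+1)}$ converges, and the bound on $\psi_n$ follows.

Choose a dyadic $h$ with $h^{2\beta}\asymp(nh)^{-q/(q+1)}$, and put $R=(nh)^{1/(q+1)}$. Then $R\asymp h^{-2\beta/q}\le1/h$ for large $n$. The first $\lfloor R\rfloor$ segments therefore lie in distinct rows of the dyadic grid of side $h$. Each crosses $1/h$ squares of mass at least $c/n$, so
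$$V_n(h)\ge cR/(nh)\ge c\,h^{2\beta}.$$
Monotonicity of $V_n$ gives $\phi_n\ge\min\{h^{2\beta},V_n(h)\}$, which is the second bound in (8). ∎
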